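\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ge}{\mathcal{L}}
\newcommand{\X}{\mathcal{I}}
\newcommand{\ophi}{\overline{\phi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A short proof of Poincar\'e inequalities for a PJMP]{A short proof of the Poincar\'e type inequalities for a degenerate pure jump Markov process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the Poincar\'e type inequalities of Hodara and Papageorgiou for a finite network of spiking neurons with nonnegative synaptic weights and an intensity function bounded away from zero. The proof counts spikes instead of time: from any initial configuration, $2N$ spikes bring the $N$ neurons to one fixed configuration with probability bounded from below. We obtain the inequality for the semigroup, averaged over the invariant measure, for all times, with a bounded constant and without a local term. No Lyapunov function and no growth condition on the intensity are needed.
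\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to simplify the proof of the main theorem of Hodara and Papageorgiou \cite{H-P}, a Poincar\'e type inequality for an unbounded jump process that models $N$ interacting neurons. Throughout, the synaptic weights are nonnegative and the spiking intensity is bounded from below by a positive constant. With $P_t$ the semigroup, $\mu$ the invariant measure and $\Gamma$ the carr\'e du champ, we prove
\[\mu\left(\Var_{P_t}(f)\right)\leq C_0\,\mu(\Gamma(f,f))\quad\text{for every } t\geq 0,\]
where $C_0$ is explicit. This implies the inequality of \cite{H-P}, which is stated for large $t$, with a constant of third order in $t$ and an additional local term. The same argument gives
\[\Var_\mu(f)\leq C_0\,\mu(\Gamma(f,f)),\]
and its two lemmas also yield the concentration properties of \cite{H-P}. We first recall where the model comes from.

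\subsection{the neuroscience framework}

In the model of Galves and L\"ocherbach \cite{G-L}, a neuron spikes at random, with a likelihood determined by its membrane potential. A spike resets the potential of that neuron to zero and adds a synaptic weight to the potential of each of the others. Continuous time versions with a deterministic drift between spikes are studied in \cite{D-O}, \cite{H-K-L} and \cite{R-T}. Here, as in \cite{H-P}, the potentials move only at spikes, so that they form a pure jump Markov process (PJMP).

The resets make the jumps degenerate, and are an obstacle to the usual semigroup computations. They also erase the initial configuration, and our proof rests on this second effect.

\subsection{the model}

Fix $N>1$, weights $W_{i\to j}\geq 0$ for $i\neq j$, and a Borel intensity function $\phi:\R_+\to\R_+$ such that, for some $\delta>0$,
\begin{equation}\label{lower}
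\phi\geq\delta .
\end{equation}
A spike of neuron $i$ sends $x=(x^1,\dots,x^N)\in\R_+^N$ to the configuration $\Delta_i(x)$ given by
\begin{equation}\label{jump}
(\Delta_i(x))^j=\begin{cases}x^j+W_{i\to j}, & j\neq i,\\ 0, & j=i.\end{cases}
\end{equation}
The PJMP $(X_t)_{t\geq0}$ has generator
\begin{equation}\label{gen}
\Ge f(x)=\sum_{i=1}^N\phi(x^i)\left[f(\Delta_i(x))-f(x)\right].
\end{equation}
The further hypothesis $\phi(x)>cx$ of \cite{H-P} will not be used.

We work with the usual construction of the process. Put $\ophi(x)=\sum_i\phi(x^i)$, so that $\ophi\geq N\delta$. The configuration $Y_n$ after $n$ spikes is a Markov chain with $Y_0=X_0$ and kernel
\[Qg(x)=\sum_{i=1}^N\frac{\phi(x^i)}{\ophi(x)}\,g(\Delta_i(x)).\]
Given this chain, the waiting times between spikes are independent and exponential, with rates $\ophi(Y_n)$. A spike is counted even if it leaves the configuration unchanged.

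We write $P_tf(x)=\E^xf(X_t)$, and $\mu$ denotes an invariant probability measure: $\mu P_t=\mu$ for all $t\geq0$. Non-explosion and the existence of $\mu$ are checked after Lemma \ref{doeblin}.

To express the constants, let $A$ be the set of all sums of at most $2N$ weights, with repetitions allowed and $0$ included. This set is finite, and we define
\begin{equation}\label{const}
M=\max_{a\in A}\phi(a),\qquad \eps=\left(\frac{\delta}{NM}\right)^{2N},\qquad C_0=\frac{8N}{\delta\eps}.
\end{equation}
We make no attempt to optimise their dependence on $N$.

\subsection{Poincar\'e type inequalities}

All functions are Borel, $\X_B$ is the indicator of $B$, and $\mu(f)=\int f\,d\mu$. The carr\'e du champ of (\ref{gen}) is
\[\Gamma(f,f)(x)=\frac12\sum_{i=1}^N\phi(x^i)\left[f(\Delta_i(x))-f(x)\right]^2,\]
and $\Var_{P_t}(f)=P_t(f^2)-(P_tf)^2$. The inequalities below have content only when $\mu(\Gamma(f,f))<\infty$, and in that case the proof also shows that $f\in L^2(\mu)$.

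For potentials confined to a compact set, Poincar\'e type and modified log-Sobolev inequalities were studied in \cite{H-P1} and \cite{Pa} respectively. The unbounded case is treated in \cite{H-P} by splitting the state space. On a compact set, a local inequality is derived from the semigroup method, Dynkin's formula and lower bounds on the transition probabilities. Outside that set, a Lyapunov function is combined with \cite[Lemma 2.12]{C-G-W-W}, whose proof uses large deviations. The setting of \cite{C-G-W-W} is that of self-adjoint generators, whereas the PJMP is in general not reversible; see \cite{K-M} on why this distinction matters for spectral gaps. Our proof uses none of these ingredients and does not split the state space.

The result for the semigroup is the following.

\begin{theorem}\label{main}
For the PJMP (\ref{lower})--(\ref{gen}), every function $f$ with $\mu(\Gamma(f,f))<\infty$ and every $t\geq0$,
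\[\int \Var_{P_t}(f)(x)\,\mu(dx)\leq C_0\min\{1,4N\delta t\}\,\mu(\Gamma(f,f)).\]
\end{theorem}

Enlarging the constant and adding a nonnegative term, we recover \cite[Theorem 1.1]{H-P} in its original form, with no restriction on the time or on the size of the compact set.

\begin{cor}\label{original}
For the PJMP (\ref{lower})--(\ref{gen}), let $D=[0,m]^N$ with any $m>0$, and let $F(t,\phi)=\int_0^tP_s\ophi\,ds$. Then, for every $t>0$,
\[\int \Var_{P_t}(f)\,d\mu\leq\delta_1(t)\,\mu(\Gamma(f,f))+\delta_2(t)\,\mu\big(F(t,\phi)\,P_t(\Gamma(f,f)\X_D)\big)\]
whenever $\delta_1(t)\geq C_0$ and $\delta_2(t)\geq0$. In particular, this holds for the third and second order polynomials $\delta_1(t)=C_0(1+t^3)$ and $\delta_2(t)=t^2$.
\end{cor}

Theorem \ref{main} also contains \cite[Corollary 1.2]{H-P}, where the local term is removed for functions supported away from a compact set. For the invariant measure we obtain \cite[Theorem 1.3]{H-P} with an explicit constant.

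\begin{theorem}\label{inv}
For the PJMP (\ref{lower})--(\ref{gen}) and every function $f$ with $\mu(\Gamma(f,f))<\infty$,
\[\Var_\mu(f)\leq C_0\,\mu(\Gamma(f,f)).\]
\end{theorem}

The ideas in the proof have the following sources. Making the neurons spike in a prescribed order, so that the initial state is forgotten, is a known route to ergodicity. It is used by Duarte and Ost \cite{D-O}, by Hodara, Krell and L\"ocherbach \cite{H-K-L} and, for the embedded chain, by Robert and Touboul \cite{R-T}, in each case for initial states in a bounded set. A round of $N$ spikes, in decreasing order of intensity, is used in \cite[Lemma 2.2]{H-P} to enter a compact set. Applying the Cauchy--Schwarz inequality along paths is the method of Diaconis and Stroock \cite{D-S}, which \cite{H-P} uses on the compact set. The relation between the invariant measures of a jump process and of its embedded chain is classical \cite[Section 3.5]{No}.

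Our contribution is to run the path argument on the embedded chain, where two rounds of spikes give a Doeblin bound on the whole space. The paths are then trajectories of the chain itself and all have length $2N$. Invariance therefore replaces the counting of paths, and no region is left for a Lyapunov function to control.

\subsection{Concentration and Talagrand type inequalities}

In \cite{H-P}, concentration is derived by applying the Poincar\'e inequality to exponentials and iterating. It too can be obtained directly. First, the resets force a function with bounded increments to be bounded.

\begin{theorem}\label{conc}
For the PJMP (\ref{lower})--(\ref{gen}), suppose that $|f(\Delta_i(x))-f(x)|\leq a$ for every $i$ and $\mu$-almost every $x$. Then, for every $t\geq0$,
\[|P_tf-\mu(f)|\leq 2Na\qquad\mu\text{-almost everywhere}.\]
In particular, $\mu(\{P_tf-\mu(f)>r\})\leq e^{2Na\lambda}e^{-\lambda r}$ for all $\lambda,r>0$.
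\end{theorem}

The hypotheses of \cite[Theorem 1.4 and Corollary 1.5]{H-P} imply that $\phi(x^i)D(f)^2\leq1$ almost everywhere. Reading $D(f)$, as in the proofs there, as a bound on $|f(\Delta_i(x))-f(x)|$, we see that these results are covered by the case $a=\delta^{-1/2}$. Second, we recover the Talagrand type inequality \cite[Theorem 1.6]{H-P}.

\begin{theorem}\label{tal}
For the PJMP (\ref{lower})--(\ref{gen}), let $w>0$ satisfy $w\geq\sum_{j\neq i}W_{i\to j}$ for every $i$. Then, for every $r>0$,
\[\mu\Big(\Big\{x:\sum_ix^i<r\Big\}\Big)\geq1-\lambda_0e^{-\lambda r},\qquad\text{where }\ \lambda_0=\frac{eM}{\delta\eps},\quad\lambda=\frac{\eps}{2Nw}.\]
\end{theorem}

The paper is organised as follows. Section \ref{secP} opens with two lemmas and the weighted inequality that they imply. Theorems \ref{main} and \ref{inv} are deduced from it in sections \ref{secS} and \ref{secI}. Theorems \ref{conc} and \ref{tal} are proved in section \ref{secT}.

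\section{proof of the Poincar\'e inequalities}\label{secP}

If the neurons $1,2,\dots,N$ spike in this order, the resulting configuration does not depend on the initial one:
\begin{equation}\label{z}
\Delta_N\circ\dots\circ\Delta_1(x)=z\quad\text{for all }x,\qquad\text{where }\ z^j=\sum_{i>j}W_{i\to j}.
\end{equation}
This order can be very unlikely when some intensities are large. However, a large intensity only helps a neuron to spike for the first time. We therefore let every neuron spike once, in any order, before prescribing the order.

\begin{Lemma}\label{doeblin}
For every $x\in\R_+^N$, we have $\Prob^x(Y_{2N}=z)\geq\eps$.
\end{Lemma}

\begin{proof}
Put $p=\delta/(NM)$. During the first $2N$ steps, a neuron that has already spiked has its potential in $A$, and hence intensity at most $M$.

Condition on the first $k$ spikes, where $0\leq k<N$. At least one neuron has not yet spiked. Such neurons have total intensity $u\geq\delta$, and the others have total intensity $v\leq(N-1)M$. The next spike therefore comes from a new neuron with probability
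\[\frac{u}{u+v}\geq\frac{\delta}{\delta+(N-1)M}\geq p.\]
Thus, with probability at least $p^N$, all the neurons spike during the first $N$ steps.

On this event $\ophi(Y_k)\leq NM$ for $N\leq k<2N$, so at each of the next $N$ steps any prescribed neuron spikes with conditional probability at least $p$. Prescribing the order $1,\dots,N$ and using (\ref{z}), we get $\Prob^x(Y_{2N}=z)\geq p^{2N}=\eps$.
\end{proof}

The lemma shows in passing that the objects in our statements exist. The chain visits $z$ infinitely often, and the waiting times at these visits are independent and exponential with rate $\ophi(z)$, so $X$ does not explode. A cycle from $z$ to $z$ has on average at most $2N/\eps$ spikes, and hence mean duration at most $2/(\delta\eps)$. The normalised mean occupation measure of a cycle is then an invariant probability measure, as for any positive recurrent chain \cite[Section 3.5]{No}.

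Next we transfer the invariance of $\mu$ to the chain. Define the measure
\[\nu(dx)=\ophi(x)\,\mu(dx),\]
which we do not need to know to be finite. Let $n_t$ be the number of spikes in $[0,t]$.

\begin{Lemma}\label{stat}
For every function $g\geq0$ and every $t>0$,
\begin{equation}\label{flux}
\E^\mu\left[g(X_t)\X_{n_t\geq1}\right]=\E^\mu\left[g(X_0)\X_{n_t\geq1}\right]\leq t\,\nu(g).
\end{equation}
Moreover, $\nu(Qg)\leq\nu(g)$.
\end{Lemma}

\begin{proof}
By monotone convergence we may take $g$ bounded. The equality holds because $\E^\mu g(X_t)=\E^\mu g(X_0)$ and $X_t=X_0$ on $\{n_t=0\}$. The inequality holds because $\Prob^x(n_t\geq1)=1-e^{-t\ophi(x)}\leq t\ophi(x)$. Finally, for every $x$,
\[\frac1t\,\E^x\left[g(X_t)\X_{n_t=1}\right]=\sum_{i=1}^N\phi(x^i)\,g(\Delta_i(x))\,\frac1t\int_0^te^{-s\ophi(x)-(t-s)\ophi(\Delta_i(x))}ds,\]
which tends to $\ophi(x)Qg(x)$ as $t\downarrow0$. By (\ref{flux}), the $\mu$-integral of the left hand side is at most $\nu(g)$. Fatou's lemma gives $\nu(Qg)\leq\nu(g)$.
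\end{proof}

The two lemmas combine into a weighted inequality.

\begin{proposition}\label{key}
For every function $f$, the function $h=f-f(z)$ satisfies
\[\mu(h^2)\leq\frac{\nu(h^2)}{N\delta}\leq C_0\,\mu(\Gamma(f,f)).\]
\end{proposition}

\begin{proof}
The first inequality follows from $\ophi\geq N\delta$. For the second, set
\[g(x)=\E^x\left[(f(Y_1)-f(Y_0))^2\right]=\frac{2\,\Gamma(f,f)(x)}{\ophi(x)}.\]
By Lemma \ref{doeblin}, the Cauchy--Schwarz inequality and the Markov property,
\begin{align*}
\eps\,h(x)^2&\leq\E^x\left[(f(Y_{2N})-f(Y_0))^2\right]\\
&\leq2N\sum_{k=0}^{2N-1}\E^x\left[(f(Y_{k+1})-f(Y_k))^2\right]=2N\sum_{k=0}^{2N-1}Q^kg(x).
\end{align*}
Lemma \ref{stat} gives $\nu(Q^kg)\leq\nu(g)=2\mu(\Gamma(f,f))$ for every $k$. Integrating with respect to $\nu$, we obtain $\eps\,\nu(h^2)\leq8N^2\mu(\Gamma(f,f))$, which is the claim by (\ref{const}).
\end{proof}

In the next two subsections, $\mu(\Gamma(f,f))<\infty$ and $h=f-f(z)$. By the proposition, $f\in L^2(\mu)$, and so $P_t(f^2)$ is finite $\mu$-almost everywhere. We use only that a variance is at most the mean square distance to any constant.

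\subsection{Poincar\'e inequality for the semigroup}\label{secS}

\begin{proof}[Proof of Theorem \ref{main}]
Taking the constant to be $f(z)$ gives $\Var_{P_t}(f)\leq P_t(h^2)$. By invariance and Proposition \ref{key},
\[\int\Var_{P_t}(f)\,d\mu\leq\mu(h^2)\leq C_0\,\mu(\Gamma(f,f)).\]
This already proves Corollary \ref{original}.

For the improvement at small $t>0$, take the constant to be $f(x)$, where $x$ is the starting point. By (\ref{flux}) and Proposition \ref{key},
\begin{align*}
\int\Var_{P_t}(f)\,d\mu&\leq\E^\mu\left[(h(X_t)-h(X_0))^2\right]\leq2\,\E^\mu\left[(h(X_t)^2+h(X_0)^2)\X_{n_t\geq1}\right]\\
&\leq4t\,\nu(h^2)\leq4N\delta t\,C_0\,\mu(\Gamma(f,f)).
\end{align*}
At $t=0$ the variance vanishes.
\end{proof}

\subsection{Poincar\'e inequality for the invariant measure}\label{secI}

\begin{proof}[Proof of Theorem \ref{inv}]
By Proposition \ref{key}, $\Var_\mu(f)\leq\mu(h^2)\leq C_0\,\mu(\Gamma(f,f))$.
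\end{proof}

\section{proof of the concentration and Talagrand inequalities}\label{secT}

We begin with functions of bounded increments, for which the single path (\ref{z}) is enough.

\begin{proof}[Proof of Theorem \ref{conc}]
If $\mu(B)=0$, Lemma \ref{stat} gives $\nu(Q\X_B)=0$. Since all intensities are positive, $\mu(\Delta_i^{-1}(B))=0$ for every $i$. Hence, for almost every $x$, the bound on the increments holds at each of the $N$ steps of the path (\ref{z}) from $x$ to $z$. It follows that $|f-f(z)|\leq Na$ almost everywhere. Consequently $|\mu(f)-f(z)|\leq Na$ and, by invariance, $|P_tf-f(z)|\leq Na$ almost everywhere. This proves the first assertion. The tail bound follows because its left hand side vanishes for $r\geq2Na$, and its right hand side is at least $1$ otherwise.
\end{proof}

For the total potential, the point is that it can be large only if the chain has avoided $z$ for many steps.

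\begin{proof}[Proof of Theorem \ref{tal}]
The coordinates of $z$ lie in $A$, so Lemmas \ref{doeblin} and \ref{stat} give
\[\eps\,\nu(\R_+^N)\leq\nu(Q^{2N}\X_{\{z\}})\leq\nu(\{z\})\leq\ophi(z)\leq NM.\]
Thus $\nu$ is finite. Since $\nu Q\leq\nu$ and the two measures have the same mass, $\nu Q=\nu$.

Let $S(x)=\sum_ix^i$ and let $k\geq0$ be an integer. We have $S(z)\leq Nw$, and a spike increases $S$ by at most $w$. So if $Y_{2Nl}=z$ for some $1\leq l\leq k$, then $S(Y_{2Nk})\leq2Nwk$. By Lemma \ref{doeblin} and the Markov property, the probability that there is no such $l$ is at most $(1-\eps)^k$, for any starting point. Therefore
\[N\delta\,\mu(S>2Nwk)\leq\nu(S>2Nwk)=\int\Prob^x\big(S(Y_{2Nk})>2Nwk\big)\,\nu(dx)\leq\frac{NM}{\eps}\,e^{-\eps k}.\]
Given $r>0$, choose the largest integer $k$ with $2Nwk<r$. Then $k\geq r/(2Nw)-1$, and since $\eps\leq1$,
\[\mu(S\geq r)\leq\frac{eM}{\delta\eps}\,e^{-\eps r/(2Nw)}.\qedhere\]
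\end{proof}

\begin{thebibliography}{99}

\bibitem{C-G-W-W} P. Cattiaux, A. Guillin, F.-Y. Wang and L. Wu, \emph{Lyapunov conditions for super Poincar\'e inequalities}, J. Funct. Anal. 256 (2009), 1821--1841; arXiv:0712.0235.

\bibitem{D-S} P. Diaconis and D. Stroock, \emph{Geometric bounds for eigenvalues of Markov chains}, Ann. Appl. Probab. 1 (1991), 36--61.

\bibitem{D-O} A. Duarte and G. Ost, \emph{A model for neural activity in the absence of external stimuli}, arXiv:1410.6086.

\bibitem{G-L} A. Galves and E. L\"ocherbach, \emph{Infinite systems of interacting chains with memory of variable length -- a stochastic model for biological neural nets}, J. Stat. Phys. 151 (2013), 896--921.

\bibitem{H-K-L} P. Hodara, N. Krell and E. L\"ocherbach, \emph{Non-parametric estimation of the spiking rate in systems of interacting neurons}, arXiv:1604.07300.

\bibitem{H-P} P. Hodara and I. Papageorgiou, \emph{Concentration and Poincar\'e type inequalities for a degenerate pure jump Markov process}, arXiv:1904.07090.

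\bibitem{H-P1} P. Hodara and I. Papageorgiou, \emph{Poincar\'e-type inequalities for compact degenerate pure jump Markov processes}, Mathematics 7 (2019), article 518.

\bibitem{K-M} I. Kontoyiannis and S. P. Meyn, \emph{Geometric ergodicity and the spectral gap of non-reversible Markov chains}, Probab. Theory Related Fields 154 (2012), 327--339.

\bibitem{No} J. R. Norris, \emph{Markov Chains}, Cambridge University Press, 1997.

\bibitem{Pa} I. Papageorgiou, \emph{Modified log-Sobolev inequality for a compact pure jump Markov process with degenerate jumps}, J. Stat. Phys. 178 (2020), 1293--1318.

\bibitem{R-T} P. Robert and J. Touboul, \emph{On the dynamics of random neuronal networks}, arXiv:1410.4072.

\end{thebibliography}

\end{document}
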